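\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{note}[theorem]{Note}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\X}{\mathsf{X}\,}
\newcommand{\G}{\mathsf{G}\,}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\Cyl}{\mathsf{Cyl}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\title{Finite Monitors for Qualitative Disintegration Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carelli and Finkbeiner introduced Disintegration Temporal Logic (DTL) and showed that its qualitative fragment can be model checked on precisely labeled Markov chains that are cascade-compatible with the formula. For alternation depth $k$, their space bound is a tower of $k+1$ exponentials. We give a simpler proof under the same hypotheses. Every subformula is evaluated by a deterministic finite automaton that almost surely halts with the correct verdict. Negation exchanges the two verdicts, and a positive conditional probability is witnessed by a finite path. No B\"uchi, Rabin or alternating automata are needed, and no limit theorem for conditional probabilities.

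For fixed $k$, the algorithm runs in $k$-fold exponential space, which improves the original bound. We also give a short version of the proof that the linear fragment can be checked, on all finite Markov chains, in time polynomial in the chain and exponential in the formula.
\end{abstract}

\section{Introduction}

Many requirements on a probabilistic system concern what remains possible once part of an execution is known. \emph{Disintegration Temporal Logic} (DTL), due to Carelli and Finkbeiner~\cite{CF}, states such requirements by conditioning on the past, or on the entire behavior, of chosen atomic propositions. Consider a system that runs in a random environment with propositions $\AP_{env}$. The formula
\[
\PP\Bigl(\PP\bigl(\G\mathit{ok}\mid[\emptyset],\AP_{env}\bigr)=1\Bigr)\ge 0.9
\]
says that, with probability at least $0.9$, the environment follows an infinite execution under which the system is almost surely safe.

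Model checking full DTL is undecidable, but two fragments are shown in~\cite{CF} to be decidable. Our subject is the harder of the two results, which concerns the \emph{qualitative fragment}. Here nested probabilities are compared only with $0$ and $1$, as in the formula above. The result assumes that labels identify the states of the chain, and that the chain satisfies an independence condition called cascade compatibility.

The proof in~\cite{CF} translates formulas into alternating B\"uchi automata. It uses the Miyano--Hayashi construction for until, complementation of alternating automata for release, and determinization to Rabin automata for the probabilistic operators. These operators are then analyzed through bottom strongly connected components and a limit theorem for conditional probabilities.

We avoid all of these tools by discarding null sets at every step, including the temporal ones. For example, if $a$ is a fair coin, then no finite prefix witnesses $\G a$. But $\G a$ has probability zero, so an automaton may reject at once. In general, we show that every subformula has a \emph{monitor}, a deterministic finite automaton that almost surely halts with the right answer. Monitors are complemented by exchanging their answers. Thus release and the test ``$=1$'' need no construction of their own, and until and the test ``$>0$'' become operations on finite words.

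Under the hypotheses above, and for fixed alternation depth $k$, we obtain an algorithm that uses $k$-fold exponential space (Theorem~\ref{thm:qual}). This implies the $(k+1)$-fold exponential bound of~\cite{CF}. The only nonelementary facts used are that graph reachability and integer determinants are computable in polylogarithmic space.

The sections are as follows.
\begin{itemize}
\item Section~2 fixes notation for chains, cuts and automata.
\item Section~3 recalls DTL and discusses related work.
\item Section~4 treats the other decidable fragment, the linear one. It keeps the idea of~\cite{CF} and shortens the argument.
\item Section~5 proves the main theorem, independently of Section~4.
\item Section~6 concludes.
\end{itemize}

\section{Preliminaries}

\subsection{Notations}
Positions in a word $\pi$ start at $0$. We write $\pi(t)$ for the letter at position $t$ and $\pi[\ell]$ for the prefix of length $\ell$. The set of infinite extensions of a finite word $v$ is $\Cyl(v)$. Put $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. Numbers in the input of an algorithm are rationals written in binary.

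\subsection{Markov chains}
A Markov chain $M=(S,\AP,l,P,i)$ has a finite state set $S$, a labeling $l\colon S\to2^{\AP}$, a stochastic matrix $P$ and an initial distribution $i$. A \emph{path} is a finite or infinite sequence of states whose first state and transitions all have positive probability. Every finite path extends to an infinite one. The labels of a random path induce a measure $\mu$ on traces in $(2^{\AP})^\omega$. The chain is \emph{precisely labeled} if $l$ is injective. In that case we identify a path with its trace.

\subsection{Cuts and conditioning}
A \emph{cut} is a map $C\colon\AP\to\NN\cup\{\omega\}$. At position $t$ it \emph{reveals} the propositions in
\[
O_t=\{a\in\AP\mid t<C(a)\}.
\]
Let $\F_C$ be the $\sigma$-algebra generated by the revealed truth values. In~\cite{CF}, conditioning on a cut is defined by disintegrating $\mu$ over these values. By the defining identity of a disintegration, the resulting probability of an event $E$ is a version of the conditional probability $\mu(E\mid\F_C)$, and we use this notation. Changing $E$ on a null set changes $\mu(E\mid\F_C)$ only on a null set. We therefore read all identities between events or random variables modulo null sets.

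\subsection{Automata}
An \emph{automaton} is a nondeterministic finite automaton with one initial state, at least one transition for each state and letter, and two absorbing states $\top$ and $\bot$. A run \emph{halts} when it enters one of these two. A word is \emph{accepted} if some run on it reaches $\top$.

\section{DTL}

\subsection{Syntax and semantics}
DTL extends LTL by linear comparisons of terms $\PP(\phi\mid[A],B)$, where $A,B\subseteq\AP$. Empty conditions may be omitted. At a cut $C$ and a timestamp $n\in\NN$, a formula $\phi$ defines an event $\sem\phi_{C,n}$. Boolean connectives act as set operations, and
\begin{gather*}
\sem a_{C,n}=\{T\mid a\in T(n)\},\qquad \sem{\X\phi}_{C,n}=\sem\phi_{C,n+1},\\
\sem{\phi_1\U\phi_2}_{C,n}=\bigcup_{j\ge n}\Bigl(\sem{\phi_2}_{C,j}\cap\bigcap_{n\le j'<j}\sem{\phi_1}_{C,j'}\Bigr).
\end{gather*}
Release $\R$ is the dual of $\U$, and $\G\phi=\neg(\mathit{true}\U\neg\phi)$. The term $\PP(\phi\mid[A],B)$ denotes the random variable $\mu(\sem\phi_{C',n}\mid\F_{C'})$, where the updated cut $C'$ reveals
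\begin{equation}\label{eq:update}
O'_t=\begin{cases}O_t\cup B\cup A&\text{if }t<n,\\ O_t\cup B&\text{if }t\ge n.\end{cases}
\end{equation}
A comparison of terms holds on the traces where their values satisfy it. Evaluation starts at timestamp $0$ with the cut $C_0$ that reveals nothing. So an outermost term $\PP(\phi)$ is the number $\mu(\sem\phi_{C_0,0})$.

\subsection{Related work}
To our knowledge, \cite{CF} contains the only earlier proofs of Theorems~\ref{thm:lin} and~\ref{thm:qual}. Its qualitative algorithm builds on the one for HyperCTL$^*$~\cite{HyperCTL}. We take two ideas from~\cite{CF}: the cut and the timestamp are supplied as input to the automaton, and a positive probability is checked by guessing a path that matches the revealed values. Our Lemma~\ref{lem:cascade} is a special case of the corollary in its Section~6.1, with a direct proof. The difference is that~\cite{CF} obtains reachability and safety automata only at probabilistic operators, by way of Rabin automata, whereas we keep a monitor at every subformula.

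The argument behind Lemma~\ref{lem:monitor} is standard. Finite Markov chains are decisive in the sense of Abdulla, Ben Henda and Mayr~\cite{ABM}. Grigore and Kiefer~\cite{GK} show that, on a non-hidden chain, a property given by a finite automaton is almost surely decided by a finite prefix. Some restriction on nested almost-sure quantification is needed, since monadic second-order logic on words with an unrestricted measure quantifier is undecidable~\cite{MSM}.

Subset constructions over indistinguishable paths are familiar from logics of knowledge with perfect recall~\cite{MS,BMM}. In that setting, Cohen and Lomuscio~\cite{CL} show that nesting operators of one polarity does not build a tower of exponentials. Our list for until adapts the classical device of starting a copy of an automaton at each position and dropping the younger of two copies that meet; see Choueka~\cite{Choueka}.

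\section{Linear Fragment}

A \emph{linear} formula is a Boolean combination of statements $\PP(\theta)=1$, where
\[
\theta::=\PP(\kappa_1\mid[A_1])=\PP(\kappa_2\mid[A_2])\ \bigm|\ \X\theta\ \bigm|\ \G\theta\ \bigm|\ \PP(\theta\mid[B])=1
\]
and $\kappa_1,\kappa_2$ are LTL formulas. As in~\cite{CF}, we linearize the equation by a Kronecker product and apply the span algorithm of Sch\"utzenberger and Tzeng~\cite{Sch,Tzeng}. We also use the theorem of Courcoubetis and Yannakakis~\cite{CY} that the probability of an LTL formula in a Markov chain is computable in time polynomial in the chain and exponential in the formula.

\begin{theorem}\label{thm:lin}
Whether a Markov chain $M$ satisfies a linear formula $\chi$ can be decided in time polynomial in $|M|$ and exponential in $|\chi|$.
\end{theorem}

\begin{proof}
It suffices to treat $\PP(\theta)=1$. Call a formula \emph{valid} at $(C,n)$ if its event has probability $1$. Validity of $\X\theta'$, of $\G\theta'$ and of $\PP(\theta'\mid[B])=1$ at $(C,n)$ means validity of $\theta'$ at $(C,n+1)$, at all $(C,j)$ with $j\ge n$, and at $(C',n)$, respectively. The last case holds because a conditional probability is almost surely $1$ iff its mean is $1$. So we must check the innermost equation at every pair $(C,n)$ that these rules reach from $(C_0,0)$.

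Describe such a pair by the word $O_0\cdots O_{n-1}$. Number the operators $\mathsf X$ and $\mathsf G$ above the equation from the outside in, and let $B_j$ be the union of the sets $B$ in the scope of the $j$-th one. By~\eqref{eq:update}, the words that occur form the language $E_1\cdots E_r$, where $E_j$ is the letter $B_j$ for $\mathsf X$ and $B_j^*$ for $\mathsf G$. Let $K$ consist of the words $x=(s_0,O_0)\cdots(s_{n-1},O_{n-1})$ whose first components form a path and whose second components form a word of this language. A nondeterministic finite automaton of polynomial size recognizes $K$.

Let $\Delta(s,O)$ be the diagonal $0/1$ matrix that selects the states whose label agrees with $l(s)$ on $O$. For $y\in\{1,2\}$, define the row vector
\[
u_y(x)=i\,\Delta(s_0,O_0\cup A_y)\,P\cdots\Delta(s_{n-1},O_{n-1}\cup A_y)\,P,
\]
and let the column vector $h_y$ list the probabilities of $\kappa_y$ from each state. Along the path $s_0\cdots s_{n-1}$, side $y$ of the equation equals $u_yh_y/u_y\one$, and the denominator is positive. Hence $\PP(\theta)=1$ iff
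\[
\bigl(u_1(x)\otimes u_2(x)\bigr)\,(h_1\otimes\one-\one\otimes h_2)=0\qquad\text{for all }x\in K.
\]

Each letter acts linearly on $u_1\otimes u_2$. For each state of the automaton for $K$, we compute a basis for the span of the vectors of the words that lead to it. Start with $i\otimes i$, push the stored vectors along the transitions, and store a new vector only if it enlarges the span at its target. At most $|S|^2$ vectors are stored per state. They come from words of polynomial length, so they have polynomial bit size. Finally, test the displayed identity on the bases at the accepting states.
\end{proof}

\section{Qualitative Fragment}

A \emph{qualitative} formula $\alpha$ is a Boolean combination of linear inequalities in terms $\PP(\gamma)$, where
\[
\gamma::=a\mid\neg a\mid\gamma\wedge\gamma\mid\gamma\vee\gamma\mid\X\gamma\mid\gamma\U\gamma\mid\gamma\R\gamma\mid\PP(\gamma\mid[A],B)>0\mid\PP(\gamma\mid[A],B)=1.
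\]
Formulas of the last two forms are \emph{existential} and \emph{universal}, respectively. A subformula always means an occurrence, and $|\gamma|$ counts the nodes of the syntax tree, with a literal as one node.

\begin{definition}
On each branch of the syntax tree, count the switches between existential and universal operators, and add two for each $\U$ or $\R$. The \emph{alternation depth} is the largest such count.
\end{definition}

Following~\cite{CF}, let $g_c(0,m)=m$ and $g_c(h+1,m)=c^{g_c(h,m)}$. The class $\mathrm{NSPACE}(g(h,m))$ allows nondeterministic space $O(g_c(h,m))$ for some $c>1$. The main theorem follows; cascade compatibility is defined in Section~\ref{sec:cascade}.

\begin{theorem}\label{thm:qual}
Fix $k$. Let $\alpha$ be a qualitative formula of alternation depth $k$ that is cascade-compatible with a precisely labeled Markov chain $M$, and put $m=|\alpha|+|M|$. Whether $M\models\alpha$ can be decided in deterministic space $\exp_k(m^{O(1)})$. In particular, the problem is in $\mathrm{NSPACE}(g(k+1,|\alpha|+|M|))$.
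\end{theorem}

The second claim follows from the first, since $\exp_k(m^c)\le\exp_k(2^m)=g_2(k+1,m)$ for large $m$. We fix $\alpha$ and $M$ for the rest of the section.

\subsection{Cascade property}\label{sec:cascade}

\begin{definition}
The measure $\mu$ has the \emph{cascade property} for $H\subseteq\AP$ if the following holds. For every finite path $u$ and every event $Z$ determined by the propositions in $H$ at positions $\ge|u|$, the probability of $Z$ given $\Cyl(u)$ equals its probability given only the $H$-projection of $u$.

For a subformula $\gamma$, let $H_\gamma$ be the union of the sets $B$ of all operators $\PP(\cdot\mid[A],B)$ that have $\gamma$ in their scope. Then $\alpha$ is \emph{cascade-compatible} with $M$ if $\mu$ has the cascade property for every $H_\gamma$.
\end{definition}

A \emph{context} for $\gamma$ is a pair $(C,n)$ with $C(a)=\omega$ for $a\in H_\gamma$ and $C(a)\le n$ otherwise. The semantics evaluates $\gamma$ only at such pairs. We say that $\pi$ \emph{matches} a finite path $v$ under $C$ if they agree on all values that $C$ reveals at positions $<|v|$.

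\begin{lemma}\label{lem:cascade}
Let $(C,n)$ be a context for $\gamma$, and let $v$ be a finite path with $|v|\ge n$. Then $\mu(\Cyl(v)\mid\F_C)$ is positive exactly on the paths that match $v$ under $C$.
\end{lemma}

\begin{proof}
The set $V\in\F_C$ of matching paths is a finite disjoint union of cylinders of length $|v|$. They include $\Cyl(v)$, and they all have the same $H_\gamma$-projection. For $E\in\F_C$ we have $V\cap E=V\cap Z$, where $Z$ is determined by $H_\gamma$ at positions $\ge|v|$. By the cascade property, $Z$ has the same probability $z$ given each of these cylinders. Therefore
\[
\mu(\Cyl(v)\cap E)=z\,\mu(\Cyl(v))=\frac{\mu(\Cyl(v))}{\mu(V)}\,\mu(V\cap E).
\]
So $\mu(\Cyl(v)\mid\F_C)$ is the positive constant $\mu(\Cyl(v))/\mu(V)$ on $V$, and $0$ elsewhere.
\end{proof}

\subsection{Monitors}

The \emph{encoding} $w(\pi,C,n)$ of a path and a context has the letter $(\pi(t),O_t,b_t)$ at position $t$. The bit $b_t$ is $0$ for $t<n$ and $1$ for $t\ge n$. From position $n$ on, the letter is simply $(\pi(t),H_\gamma,1)$.

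\begin{definition}
An automaton \emph{represents} $\gamma$ if, in every context $(C,n)$ and for almost every $\pi$, it accepts $w(\pi,C,n)$ iff $\pi\in\sem\gamma_{C,n}$. It is a \emph{monitor} for $\gamma$ if, in addition, it is deterministic and halts almost surely in every context.
\end{definition}

\begin{lemma}\label{lem:monitor}
If an automaton $\A$ with $q$ states represents $\gamma$, then $\gamma$ has a monitor with at most $|S|2^q+3$ states. If $\A$ is deterministic, then $|S|q+3$ states suffice.
\end{lemma}

\begin{proof}
The monitor stores the last state $s$ of the path and the set $Y$ of states that $\A$ can be in. This set is a singleton if $\A$ is deterministic. Call $(s,Y)$ \emph{live} if $M$ can continue from $s$ through some states $s_1,\dots,s_r$ such that $\A$ can move from $Y$ to $\top$ on $(s_1,H_\gamma,1)\cdots(s_r,H_\gamma,1)$. After each letter with bit $1$, the monitor moves to $\top$ if $\top\in Y$, and otherwise to $\bot$ if $(s,Y)$ is not live. It accepts the same encodings as $\A$.

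Let $N$ be the number of pairs and $p$ the least positive entry of $P$. From a live pair, the monitor reaches $\top$ within $N$ steps with probability at least $p^N$. So it is still running after $n+1+jN$ letters with probability at most $(1-p^N)^j$, which tends to $0$.
\end{proof}

\subsection{Automata construction}

We use five operations.

\begin{enumerate}
\item[(a)] \textbf{Literals.} Wait for the first letter with bit $1$, and halt according to the label of its state.

\item[(b)] \textbf{Conjunction and disjunction.} Run the two automata in parallel. For $\wedge$, move to $\top$ when both are in $\top$, and to $\bot$ when one is in $\bot$. For $\vee$, exchange the roles of $\top$ and $\bot$.

\item[(c)] \textbf{Next.} Run the given automaton with each bit replaced by the preceding bit, the first by $0$, and halt when it does.

\item[(d)] \textbf{Existential operator.} Let $\A$ be the automaton for the argument. On the letter $(s,O,b)$, compute $O'$ by~\eqref{eq:update}, where the case $t<n$ is $b=0$. Guess a state $s'$ that continues the path guessed so far and satisfies $l(s')\cap O'=l(s)\cap O'$, and feed $(s',O',b)$ to $\A$. If there is no such $s'$, move to $\bot$. If $b=1$ and $\A$ has halted, halt in the same state. Only the last guess and the state of $\A$ are stored.

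\item[(e)] \textbf{Until.} Take monitors for the two arguments. Let \emph{copy $j$} be this pair of monitors running on $w(\pi,C,j)$, so that its state is a pair. After $t$ letters, all copies $j\ge t$ are in one common \emph{waiting state}. Store this state and the list of the states of the copies $n,\dots,t-1$, in this order, keeping only the first occurrence of each entry.

On the letter $(s,O,b)$, append the waiting state to the list if $b=1$. Then advance the list by $(s,O,1)$ and the waiting state by $(s,O,0)$, and delete repetitions. Move to $\top$ if some entry has second component $\top$ and all earlier entries have first component $\top$.
\end{enumerate}

Let $\bar\gamma$ be the dual of $\gamma$. It is obtained by exchanging $a$ with $\neg a$, $\wedge$ with $\vee$, $\U$ with $\R$, and ``$>0$'' with ``$=1$''. It defines the complementary event and has the same size, alternation depth and contexts. We now define an automaton $\D_\gamma$ by recursion.
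\begin{itemize}
\item If $\gamma$ is a literal or starts with $\wedge$, $\vee$ or $\mathsf X$, apply (a), (b) or (c) to the automata $\D$ of its arguments.
\item If $\gamma$ is an until formula, apply (e) and then Lemma~\ref{lem:monitor}.
\item If $\gamma$ is existential, descend from it through $\wedge$, $\vee$, $\mathsf X$ and existential operators as far as possible. Call the subformulas reached the \emph{leaves} of $\gamma$. Combine their automata $\D$ by (b), (c) and (d), and apply Lemma~\ref{lem:monitor} once, at the end.
\item If $\gamma$ is universal or a release formula, exchange $\top$ and $\bot$ in $\D_{\bar\gamma}$.
\end{itemize}

\subsection{Correctness and the algorithm}

\begin{lemma}\label{lem:correct}
For every subformula $\gamma$, the automaton $\D_\gamma$ is a monitor for $\gamma$.
\end{lemma}

\begin{proof}
We use induction on $|\gamma|$. In view of Lemma~\ref{lem:monitor}, it suffices to check the following steps.

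\textbf{Literals, Boolean operators and next.} Operation (a) gives a monitor. Operation (b) accepts the intersection or the union, and (c) turns $w(\pi,C,n)$ into $w(\pi,C,n+1)$. So (b) and (c) preserve representation. They also preserve determinism and almost-sure halting.

\textbf{Existential operator.} Suppose that $\A$ represents $\gamma'$, and let $C'$ be the updated cut. Let $W$ be the set of finite paths $v$ with $|v|>n$ such that $\A$ accepts the finite word $w(v,C',n)$. Then
\[
\sem{\gamma'}_{C',n}=\bigcup_{v\in W}\Cyl(v).
\]
A countable union has positive conditional probability exactly where one of its members does. By Lemma~\ref{lem:cascade}, $\PP(\gamma'\mid[A],B)>0$ therefore holds exactly on the paths that match some $v\in W$ under $C'$. An accepting run of (d) is a guess of such a $v$.

\textbf{Until.} Suppose first that (e) deletes nothing. Then it accepts iff, for some $j\ge n$, the second monitor accepts in copy $j$ and the first monitor accepts in copies $n,\dots,j-1$. Indeed, these finitely many acceptances have all occurred by some finite time. Outside a countable union of null sets, this is the semantics of until.

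Deletion does not affect acceptance. Two listed copies that meet stay together, because they read the same letters from then on. Moreover, the test in (e) depends only on first occurrences: it asks whether the first entry with second component $\top$ exists and is preceded only by entries with first component $\top$.

\textbf{Universal operator and release.} A monitor halts almost surely, so exchanging $\top$ and $\bot$ complements its event.
\end{proof}

This already proves decidability, since $\mu(\sem\gamma_{C_0,0})$ is a reachability probability in the product of $M$ and $\D_\gamma$. It remains to count states.

A quantity has \emph{level $h$} if it is at most $\exp_h(m^c)$, with $c$ depending only on $k$. For $h\ge1$, a product of polynomially many quantities of level $h$ has level $h$. If $x$ has level $h+1$ and $y$ has level $h$, then $x^y$ has level $h+1$.

Call a formula \emph{bounded} if it contains neither $\U$ nor $\R$. Call a state of an automaton built for $\gamma$ \emph{late} if some run on an encoding $w(\pi,C,n)$ is in that state after at least $n+|\gamma|$ letters. In (b), (c), (d) and Lemma~\ref{lem:monitor}, the automaton states stored inside a late state are themselves late. These constructions also halt once the stored states have halted and the bit is $1$. By induction, the only late states for a bounded formula are $\top$ and $\bot$.

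\begin{lemma}\label{lem:size}
Let $\gamma$ have alternation depth $d$. The number of states of $\D_\gamma$ has level $d+2$, and the number of its late states has level $d+1$. If $\gamma$ is an until or release formula, the number of states has level $d$.
\end{lemma}

\begin{proof}
We use induction on $d$, and for each $d$ we take the cases in the following order.

\textbf{Until and release.} The arguments have depth at most $d-2$. So their numbers of states and of late states have levels $d$ and $d-1$. The entries of a list are distinct, and all copies except the $m$ youngest are in pairs of late states. Hence the length of a list has level $d-1$. We keep only lists up to this length, and send longer ones, which do not arise on encodings, to $\bot$. The number of lists then has level $d$. As (e) is deterministic, Lemma~\ref{lem:monitor} preserves this level.

\textbf{Existential and universal formulas.} By duality, let $\gamma$ be existential. Each leaf is a literal, a universal formula of depth at most $d-1$, or an until or release formula of depth at most $d$. Operations (b), (c) and (d) take products and add factors $O(|S|)$. So before Lemma~\ref{lem:monitor} is applied, the number of states has level $d+1$, and for $d\ge1$ the number of late states has level $d$. That lemma raises each level by one. If $d=0$, then $\gamma$ is bounded and has at most two late states.

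\textbf{Other formulas.} These arise from literals and the formulas above by at most $m$ applications of (b) and (c), which preserve both levels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qual}]
\textbf{Monitors of level $k+1$.} Call a subformula $\gamma$ \emph{outer} if it is not in the scope of $\U$ or $\R$. It is evaluated in a single context $(C,n)$, so its automaton only has to work in that context. Here $n$ counts the operators $\mathsf X$ above $\gamma$, and thus $n+|\gamma|\le m$.

If an outer $\gamma$ is bounded, then its truth value is a function of $\pi[m]$ that can be computed recursively in polynomial space. Indeed, by Lemma~\ref{lem:cascade}, an existential operator is evaluated by trying all matching paths of length $m$, and a universal one is evaluated dually. For each maximal bounded outer subformula, we use the monitor that stores $\pi[m]$ and then halts with this value. It has size of level $1$, and we treat the subformula like a literal.

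Now every outer formula of depth $d$ has a monitor of level $d+1$, by the induction of Lemma~\ref{lem:size}. Until and release formulas have level $d$ as before. An unbounded existential formula has $d\ge2$ and leaves of level $d$, so its monitor has level $d+1$. Duality, (b) and (c) preserve this level. Hence some $N\ge2^m$ of level $k+1$ bounds the alphabet and all automata that we build.

\textbf{Space.} Each step of the construction computes its transition table from those of its arguments in work space $(\log N)^{O(1)}$. This is because states take $O(\log N)$ bits, and liveness is graph reachability, which needs space $O(\log^2N)$~\cite{Savitch}. We do not store the tables, but recompute their entries on demand. There are $O(m)$ steps, so the total space is $(\log N)^{O(1)}$.

\textbf{Probabilities.} For each term $\PP(\gamma)$ of $\alpha$, run the monitor on the letters $(s,\emptyset,1)$ produced by $M$. The product is a finite Markov chain that halts almost surely. Let $Q$ be its transition matrix on the reachable non-halting states, including a start state, and let $e$ list the one-step probabilities of entering $\top$. Then $I-Q$ is invertible, and $\PP(\gamma)$ is the start entry of $(I-Q)^{-1}e$.

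After clearing denominators, Cramer's rule expresses this entry as a quotient of two integer determinants. The determinant of an integer matrix is computable in space polylogarithmic in the length of its binary description~\cite{BCP}. The inequalities of $\alpha$ then take $O(m)$ additions, multiplications and comparisons of integers with $N^{O(1)}$ bits, again by recomputation. The whole algorithm uses space $(\log N)^{O(1)}$, which has level $k$.
\end{proof}

\begin{note}
Late states and the special monitors for outer formulas only serve to sharpen the bound. Without them, an until formula has level $d+1$ and every monitor still has level $d+2$. The same algorithm then runs in space $\exp_{k+1}(m^{O(1)})$.
\end{note}

\section{Conclusion}

On a precisely labeled, cascade-compatible Markov chain, every subformula of a qualitative DTL formula is almost surely decided by a finite prefix, and a finite automaton can recognize when this happens. This gives an elementary proof of the model-checking theorem of Carelli and Finkbeiner, with the space bound lowered from $k+1$ to $k$ exponentials. We have not proved a matching lower bound, and we do not know whether either hypothesis on the chain can be removed.

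\begin{thebibliography}{99}

\bibitem{ABM} P.~A. Abdulla, N.~Ben Henda, and R.~Mayr. Decisive Markov chains. \emph{Logical Methods in Computer Science}, 3(4), 2007.

\bibitem{BCP} A.~Borodin, S.~Cook, and N.~Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. \emph{Information and Control}, 58:113--136, 1983.

\bibitem{BMM} L.~Bozzelli, B.~Maubert, and A.~Murano. The complexity of model checking knowledge and time. In \emph{IJCAI}, pages 1595--1601, 2019.

\bibitem{CF} M.~Carelli and B.~Finkbeiner. Disintegration Temporal Logic for probabilistic hyperproperties. arXiv:2607.15223, 2026.

\bibitem{Choueka} Y.~Choueka. Theories of automata on $\omega$-tapes: a simplified approach. \emph{Journal of Computer and System Sciences}, 8(2):117--141, 1974.

\bibitem{HyperCTL} M.~R. Clarkson, B.~Finkbeiner, M.~Koleini, K.~K. Micinski, M.~N. Rabe, and C.~S\'anchez. Temporal logics for hyperproperties. In \emph{POST}, 2014.

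\bibitem{CL} M.~Cohen and A.~Lomuscio. Non-elementary speed up for model checking synchronous perfect recall. In \emph{ECAI}, 2010.

\bibitem{CY} C.~Courcoubetis and M.~Yannakakis. The complexity of probabilistic verification. \emph{Journal of the ACM}, 42(4):857--907, 1995.

\bibitem{GK} R.~Grigore and S.~Kiefer. Selective monitoring. In \emph{CONCUR}, 2018. arXiv:1806.06143.

\bibitem{MS} R.~van der Meyden and N.~V. Shilov. Model checking knowledge and time in systems with perfect recall. In \emph{FSTTCS}, 1999.

\bibitem{MSM} M.~Mio, M.~Skrzypczak, and H.~Michalewski. Monadic second order logic with measure and category quantifiers. \emph{Logical Methods in Computer Science}, 14(2), 2018.

\bibitem{Savitch} W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences}, 4(2):177--192, 1970.

\bibitem{Sch} M.~P. Sch\"utzenberger. On the definition of a family of automata. \emph{Information and Control}, 4:245--270, 1961.

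\bibitem{Tzeng} W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. \emph{SIAM Journal on Computing}, 21(2):216--227, 1992.

\end{thebibliography}

\end{document}
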